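# EVI gradient flows in length spaces as limits of smooth Riemannian flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the stability theorem for gradient flows defined by Evolution Variational Inequalities (EVI). Let $\phi$ be a lower semicontinuous functional with dense domain on a complete separable length space, and let $\lambda\in\mathbb R$.

- $\phi$ generates an $\mathrm{EVI}_\lambda$-flow if and only if the space and the functional can be approximated, in a sense involving only distances and energies, by complete Riemannian manifolds carrying smooth $\lambda$-convex functions. Slopes and flows then converge too.
- The manifolds can be taken of dimension 3 if $\lambda\le0$ and of dimension 4 if $\lambda>0$. Both dimensions are optimal.
- If $\lambda\ge0$ and $\phi$ has compact sublevels, the sublevels above the minimum can be made to converge in the Gromov–Hausdorff sense.

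We deduce a transfer principle from smooth to metric gradient flows, and a characterization of RCD spaces by smooth approximation of the entropy. An example with $\lambda=0$ shows that the transfer principle fails without the length assumption.

## 1 Introduction

Let $f$ be a smooth function on a complete Riemannian manifold $(M,g)$, with $\operatorname{Hess}f\ge\lambda g$. The solutions of $\dot u=-\nabla f(u)$ satisfy a family of inequalities that make sense for any functional $\phi$ on any metric space $(X,\mathsf d)$:
$$\frac12\frac{\mathrm d^+}{\mathrm dt}\mathsf d^2(u_t,v)+\frac\lambda2\mathsf d^2(u_t,v)\le\phi(v)-\phi(u_t)\qquad\forall t>0,\ v\in\mathrm{Dom}(\phi).\tag{1.1}$$
Ambrosio, Gigli and Savaré [1] took (1.1) as a definition of gradient flow. It covers convex functionals on Hilbert spaces, many diffusion equations in Wasserstein spaces, and the heat flow of RCD spaces [2, 3].

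Muratori and Savaré [11, 12, 13] developed the general theory and proved that it is stable under variational convergence, without any compactness assumption. In particular, suitable limits of smooth flows satisfy (1.1). This paper addresses the opposite question.

> *Is every EVI flow a limit of smooth Riemannian gradient flows, or do such limits obey further laws that (1.1) does not express?*

It is known that (1.1) can fail in non-Hilbertian normed spaces [14, 17]. For this reason it is usually described as a "Riemannian-like" condition, and Otto's formal calculus [15] is used to predict its consequences. The generation theorems in [1, 12, 13] go from geometric hypotheses to (1.1). We know of no earlier result producing smooth approximations from (1.1) itself.

### Main results

A *system* is a triple $\mathbb X=(X,\mathsf d,\phi)$, where $(X,\mathsf d)$ is complete and separable and $\phi:X\to(-\infty,+\infty]$ is lower semicontinuous (l.s.c.) with nonempty dense domain. It is an $\mathrm{EVI}_\lambda$-*system* if each $x\in X$ is the starting point of a continuous solution $t\mapsto\mathsf S_tx$ of (1.1).

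A *smooth $\lambda$-system* $(M,g,f)$ is a complete connected Riemannian manifold without boundary, together with $f\in C^\infty(M)$ such that $\operatorname{Hess}f\ge\lambda g$. We put
$$n_\lambda:=3\quad\text{if }\lambda\le0,\qquad n_\lambda:=4\quad\text{if }\lambda>0.$$

**Definition 1.1 (Models).** Let $F\subset\mathrm{Dom}(\phi)$ be finite and nonempty, and let $\varepsilon>0$. An $(F,\varepsilon)$-*model* of $\mathbb X$ is a smooth $\lambda$-system with maps $\iota:F\to M$ and $\pi:M\to X$ such that
$$\mathsf d_g(\iota x,\iota x')\le\mathsf d(x,x')+\varepsilon,\qquad f(\iota x)\le\phi(x)+\varepsilon,\qquad\mathsf d(\pi\iota x,x)\le\varepsilon\tag{M1}$$
for all $x,x'\in F$, and
$$\mathsf d(\pi w,\pi w')\le\mathsf d_g(w,w')+\varepsilon,\qquad\phi(\pi w)\le f(w)+\varepsilon\tag{M2}$$
for all $w,w'$ in $W:=\{w\in M:\ \mathsf d_g(w,\iota F)\le1/\varepsilon,\ f(w)\le1/\varepsilon\}$.

Thus $\mathbb X$ is an approximate retract of $M$. Neither slopes nor flows enter the definition.

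**Theorem 1.2 (Smooth approximation).** *For a system $\mathbb X$ and $\lambda\in\mathbb R$, the following are equivalent:*

1. *$X$ is a length space and $\mathbb X$ is an $\mathrm{EVI}_\lambda$-system;*
2. *$\mathbb X$ has an $(F,\varepsilon)$-model for every $F$ and $\varepsilon$;*
3. *$\mathbb X$ has an $(F,\varepsilon)$-model of dimension $n_\lambda$ for every $F$ and $\varepsilon$.*

*In this case there are smooth $\lambda$-systems $(M_h,g_h,f_h)$ of dimension $n_\lambda$, and a complete metric space containing $X$ and all the $M_h$ isometrically, in which*
$$\Gamma\text{-}\lim f_h=\phi,\qquad\Gamma\text{-}\lim|\nabla f_h|=|\partial\phi|\quad\text{on }X,\qquad \mathsf S^h_tw_h\to\mathsf S_tx\quad\forall t\ge0\tag{1.2}$$
*whenever $M_h\ni w_h\to x\in X$. Here $\mathsf S^h$ is the gradient flow of $f_h$, and all functions are extended by $+\infty$.*

**Theorem 1.3 (The coercive case).** *Let $\lambda\ge0$ and let $\mathbb X$ be a system whose functional has compact sublevels. Condition (1) holds if and only if there are smooth $\lambda$-systems $(M_h,g_h,f_h)$ and maps $\pi_h:M_h\to X$ such that:*

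- *on each sublevel $\{f_h\le\ell\}$, the distortion of $\pi_h$ and $(\phi\circ\pi_h-f_h)_+$ tend uniformly to $0$;*
- *for each $x\in\mathrm{Dom}(\phi)$ there are $w_h\in M_h$ with $\pi_hw_h\to x$ and $f_h(w_h)\to\phi(x)$.*

*One can take $\dim M_h=n_\lambda$ and $f_h$ with compact sublevels. Then $\{f_h\le\ell\}\to\{\phi\le\ell\}$ in the Gromov–Hausdorff sense for every $\ell>\min\phi$.*

We do not prove this Gromov–Hausdorff refinement for $\lambda<0$. No curvature bound is claimed for the approximating manifolds.

### Strategy of proof and plan of the paper

We show that the surface swept out by a Lipschitz curve under an EVI flow carries a measurable, possibly degenerate, Riemannian metric. Once the flow is fixed, being the gradient flow of a $\lambda$-convex function is a *linear* constraint on the pair (metric, function). It therefore survives convolution and addition. This lets us smooth a finite network of such surfaces and thicken it to a complete manifold, with no loss in $\lambda$.

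Expressing convexity through the Lie derivative of the metric is the Eulerian viewpoint of Otto–Westdickenberg [16] and Daneri–Savaré [5]. Thickening graphs to approximate length spaces is classical [4, 7]. The implication (2)$\Rightarrow$(1) relies on the stability theorem of [11, 13].

Section 2 recalls the tools we need. Section 3 contains the construction, and Section 4 proves the two theorems. Section 5 gives the transfer principle, a dimensional version and the application to RCD spaces. Section 6 discusses sharpness.

## 2 Preliminaries and previous results

We write $|\partial\phi|(x)=\limsup_{y\to x}(\phi(x)-\phi(y))_+/\mathsf d(x,y)$ for the metric slope, and $\mathsf E_\lambda(t)=\int_0^t\mathrm e^{\lambda s}\mathrm ds$.

Let $\mathbb X$ be an $\mathrm{EVI}_\lambda$-system and $u_t=\mathsf S_tx$. The following facts are in [12, Theorem 3.5].

- $\mathsf S$ is a semigroup, and $\mathsf S_t$ is $\mathrm e^{-\lambda t}$-Lipschitz.
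- $\phi(u_t)$ and $\mathrm e^{\lambda t}|\partial\phi|(u_t)$ are nonincreasing and right continuous on $[0,\infty)$.
- For $t>0$, both $u_t$ and $\phi(u_t)$ are locally Lipschitz, and $-\frac{\mathrm d}{\mathrm dt}\phi(u_{t+})=|\dot u_{t+}|^2=|\partial\phi|^2(u_t)$.
- $\phi$ is bounded below on bounded sets. If $\lambda>0$, it has a minimizer $\bar x$, and $\phi\ge\phi(\bar x)+\frac\lambda2\mathsf d^2(\cdot,\bar x)$.
- For $t>0$ and $v\in\mathrm{Dom}(\phi)$,

$$\phi(v)\ge\phi(u_t)-|\partial\phi|(u_t)\,\mathsf d(u_t,v)+\tfrac\lambda2\mathsf d^2(u_t,v),\tag{2.1}$$
$$\tfrac{\mathrm e^{\lambda t}}2\mathsf d^2(u_t,v)+\mathsf E_\lambda(t)\big(\phi(u_t)-\phi(v)\big)+\tfrac{\mathsf E_\lambda(t)^2}2|\partial\phi|^2(u_t)\le\tfrac12\mathsf d^2(x,v).\tag{2.2}$$

By (2.2), $|\partial\phi|(\mathsf S_tx)$ is bounded when $x$ ranges in a bounded set and $t$ in a compact subset of $(0,\infty)$. Using also (2.1), we see that $\mathsf S_tx$ and $\phi(\mathsf S_tx)$ are Lipschitz in $(x,t)$ on such sets.

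A functional is *approximately $\lambda$-convex* if, for all $x_0,x_1\in\mathrm{Dom}(\phi)$, $\vartheta\in(0,1)$ and $\varepsilon>0$, there is $x$ with
$$\mathsf d(x,x_0)\le\vartheta D+\varepsilon,\qquad\mathsf d(x,x_1)\le(1-\vartheta)D+\varepsilon,$$
$$\phi(x)\le(1-\vartheta)\phi(x_0)+\vartheta\phi(x_1)-\tfrac\lambda2\vartheta(1-\vartheta)D^2+\varepsilon,$$
where $D=\mathsf d(x_0,x_1)$. This holds in every $\mathrm{EVI}_\lambda$-system on a length space [12, Theorem 3.10]. If moreover the sublevels are compact, $\phi$ is geodesically $\lambda$-convex.

We use the following case of the stability theorem.

**Theorem 2.1** ([11]; [13, Theorems 3.1, 4.1, 4.6]). *Let $\phi^h,\phi$ be proper l.s.c. functionals on a complete metric space. Assume that each $\phi^h$ has an $\mathrm{EVI}_\lambda$-flow $\mathsf S^h$ on $\overline{\mathrm{Dom}(\phi^h)}$, that $\phi$ is approximately $\lambda$-convex, that $\phi^h$ $\Gamma$-converges to $\phi$, and that*
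$$\liminf_h\inf_{B_\tau(u)}\phi^h\ge\inf_{B_\tau(u)}\phi\qquad\forall u\in\mathrm{Dom}(\phi),\ \tau>0.\tag{2.3}$$
*Then $\phi$ has an $\mathrm{EVI}_\lambda$-flow $\mathsf S$ on $\overline{\mathrm{Dom}(\phi)}$, and the slopes $\Gamma$-converge on this set. Moreover $\mathsf S^h_tw_h\to\mathsf S_tx$ whenever $\overline{\mathrm{Dom}(\phi^h)}\ni w_h\to x\in\overline{\mathrm{Dom}(\phi)}$.*

We also need Kirchheim's theorem [8]. If $P$ is a locally Lipschitz map from an open subset of $\mathbb R^2$ to a metric space, then for a.e. $w$ there is a seminorm $n_w$ with
$$\mathsf d(P(w+\xi),P(w))=n_w(\xi)+o(|\xi|).$$

## 3 Flow strips and their regularization

### 3.1 Compatible pairs

Fix a smooth vector field $V$ on a manifold. A *$\lambda$-pair* $(q,\psi)$ consists of a smooth nonnegative symmetric 2-tensor $q$ and a smooth function $\psi$ such that
$$q(V,\cdot)=-\mathrm d\psi,\qquad\mathcal L_Vq\le-2\lambda q.\tag{3.1}$$
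We write $q(\xi)$ for $q(\xi,\xi)$, and $\mathsf d_q$ for the infimum of the $q$-lengths of piecewise smooth curves.

The $\lambda$-pairs form a convex cone. They are preserved by pull-back under smooth maps that intertwine the vector fields. If $q$ is positive definite, then $V=-\nabla\psi$ and $\mathcal L_Vq=-2\operatorname{Hess}\psi$, so (3.1) gives $\operatorname{Hess}\psi\ge\lambda q$.

**Lemma 3.1 (Flow strips are Riemannian).** *Let $\mathbb X$ be an $\mathrm{EVI}_\lambda$-system and let $\gamma:\mathbb R\to X$ be Lipschitz. On $\mathbb R\times(0,\infty)$ set $P(\theta,t)=\mathsf S_t\gamma(\theta)$, $\psi=\phi\circ P$ and $q_w=n_w^2$. Then, almost everywhere, $q$ is a quadratic form and*
$$q(\partial_t,\cdot)=-\mathrm d\psi,\qquad q(\partial_\theta)\le\mathrm e^{-2\lambda t}\operatorname{Lip}(\gamma)^2.$$
*Moreover, for each $s>0$ we have $q_{w+s\partial_t}\le\mathrm e^{-2\lambda s}q_w$ for a.e. $w$.*

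*Proof.* The maps $P$ and $\psi$ are locally Lipschitz, and the two inequalities follow from contractivity.

Let $w$ be a point where $n_w$ exists and $\psi$ is differentiable. Fix $\xi\in\mathbb R^2$ and $a\ge0$. Integrate (1.1) over a time $ha$ along the trajectory starting at $P(w+h\xi)$, with test point $P(w)$. This gives
$$\tfrac12\mathsf d^2\big(P(w+h\xi+ha\partial_t),P(w)\big)-\tfrac12\mathsf d^2\big(P(w+h\xi),P(w)\big)\le h\int_0^a\big[\psi(w)-\psi(w+h\xi+hs\partial_t)\big]\mathrm ds+O(h^3).$$
Dividing by $h^2/2$ and letting $h\downarrow0$, we obtain
$$q(\xi+a\partial_t)-q(\xi)\le-2a\,\mathrm d\psi(\xi)-a^2\,\mathrm d\psi(\partial_t).$$
Since $q$ is even, the same inequality with $-\xi-a\partial_t$ in place of $\xi$ is the reverse inequality. Hence equality holds. Replacing $\xi$ by $-\xi$ extends it to $a<0$. Therefore
$$q(b\partial_\theta+a\partial_t)=b^2q(\partial_\theta)-2ab\,\partial_\theta\psi-a^2\partial_t\psi\qquad\forall a,b\in\mathbb R,$$
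which proves the remaining assertions. ∎

### 3.2 Reduction to finite extinction time

For $\lambda\ge0$ we first make the trajectories stop. Fix $c>\inf\phi$, and put
$$B=\{\phi\le c\},\qquad R=\mathsf d(\cdot,B),\qquad\hat\phi=\max\{\phi,c\}.$$
If $\lambda=0$, let $(\hat X,\hat{\mathsf d})=(X,\mathsf d)$. If $\lambda>0$, let $\hat X$ be $X$ with $B$ collapsed to a point, endowed with
$$\hat{\mathsf d}(x,x')=\min\{\mathsf d(x,x'),\,R(x)+R(x')\}.$$
This is again a complete separable space. It is a length space if $X$ is, and compactness of sublevels is preserved.

**Lemma 3.2.** *Let $\lambda\ge0$ and let $\mathbb X$ be an $\mathrm{EVI}_\lambda$-system. The flow stopped on reaching $B$ is the $\mathrm{EVI}_\lambda$-flow of $(\hat X,\hat{\mathsf d},\hat\phi)$. The stopping times are bounded on bounded sets.*

*Proof.* The last claim follows from (2.2), with $\phi(v)<c$.

Before the stopping time, $\phi(v)-\phi(u_t)\le\hat\phi(v)-\hat\phi(u_t)$. After it, $u_t$ is a constant minimizer of $\hat\phi$. This settles the case $\lambda=0$.

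Let $\lambda>0$ and $\chi=\hat\phi-c$. By (2.1), $|\partial\phi|^2\ge2\lambda\chi$ along trajectories. So the trajectory from $v$ reaches $B$ within length $\sqrt{2\chi(v)/\lambda}$, and
$$\chi\ge\tfrac\lambda2R^2.\tag{3.2}$$
This is (1.1) for the stationary trajectory.

Before the stopping time, it suffices to check (1.1) for an expression attaining the minimum in $\hat{\mathsf d}$. The first expression was treated above. For the second, put $a=R(u_t)>0$, $b=R(v)$ and $D=a+b$. The integrated form of (1.1), tested on points of $B$, gives
$$\frac{\mathrm d^+}{\mathrm dt}R(u_t)\le-\frac\lambda2a-\frac{\chi(u_t)}a.$$
Using (3.2) twice, we get
$$\frac12\frac{\mathrm d^+}{\mathrm dt}D^2+\frac\lambda2D^2\le\frac\lambda2b(a+b)-\chi(u_t)-\frac ba\chi(u_t)\le\frac\lambda2b^2-\chi(u_t)\le\chi(v)-\chi(u_t).\qquad∎$$

If $\lambda>0$, then $\hat{\mathsf d}\le\mathsf d\le\hat{\mathsf d}+\operatorname{diam}B$, and $\operatorname{diam}B\to0$ as $c\downarrow\inf\phi$. Lift the collapsed point to $\bar x$. A model of the stopped system then becomes a model of $\mathbb X$, with additional errors at most $\operatorname{diam}B+(c-\min_F\phi)_+$. For $\lambda=0$ only the second error occurs. These errors can be made arbitrarily small.

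When constructing models with $\lambda\ge0$, we therefore assume:

**(E)** For each bounded set there is $L>0$ such that $\mathsf S_tx=\mathsf S_Lx$ and $\phi(\mathsf S_Lx)=c=\min\phi$ for all $x$ in the set and $t\ge L$. If $\lambda>0$, then $\mathsf S_Lx=\bar x$.

### 3.3 From a network to a manifold

A *network* is a continuous map $p:G\to X$, where $G$ is a finite connected graph with at least one edge. Each edge is parametrized by $[0,1]$. The restriction $\gamma$ of $p$ to an edge is required to be Lipschitz and constant near the endpoints, and we extend it to $\mathbb R$ by constants. Fix a network and $\delta>0$. If $\lambda\ge0$, take $L$ from (E) for the set $p(G)$.

**Step 1: convolution.** Let $\nu_\sigma$ be a probability measure on $\mathbb R^2$ with smooth density supported in $\{|y|\le\sigma\}$. We take $\sigma<\delta/2$ so small that each $\gamma$ is constant within distance $2\sigma$ of $0$ and of $1$. On each edge define
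$$P_y(\theta,t)=\mathsf S_{t+\delta+y_2}\,\gamma(\theta+y_1),\qquad t\ge0,\ |y|\le\sigma.$$
These maps fit together to give $P_y:G\times[0,\infty)\to X$. With $(q,\psi)$ as in Lemma 3.1, put
$$(q^\sigma,\psi^\sigma)(\theta,t)=\int(q,\psi)(\theta+y_1,\,t+\delta+y_2)\,\mathrm d\nu_\sigma(y).$$
By that lemma, this is a $\lambda$-pair for $V=\partial_t$, smooth up to $t=0$. Near a vertex $v$ it has the form $(-\psi_v'(t)\,\mathrm dt^2,\ \psi_v(t))$, where $\psi_v$ depends only on $v$ and not on the edge.

**Step 2: thickening.** Embed $G$ in $S^3$. Let $H$ be a smooth handlebody neighbourhood of $G$, made of one ball for each vertex and one handle $D^2\times[0,1]$ for each edge. Let $\rho:H\to G$ collapse the balls to the vertices and each disc $D^2\times\{\theta\}$ to the point $\theta$.

- If $\lambda\le0$, set $\Sigma=U=\partial H$ and $\beta=0$.
- If $\lambda>0$, set $\Sigma=S^3$. Let $U$ be the union of $H$ and an exterior collar $\partial H\times[0,1)$, radial along the handles. Extend $\rho$ constantly along the collar lines. Let $\beta:\Sigma\to[0,L]$ be smooth, zero on $H$, a nondecreasing function of the collar coordinate, and equal to $L$ on the outer half of the collar and outside $U$.

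Pull back $q^\sigma$, $\psi^\sigma$ and $P_y$ by
$$(z,t)\mapsto(\rho(z),\,t+\beta(z)).$$
This map is smooth over the open edges. Near the vertices only its smooth second component matters. We thus obtain a smooth $\lambda$-pair for $\partial_t$ on $U\times[0,\infty)$, which from now on is denoted by $(q,\psi)$.

If $\lambda>0$, then $(q,\psi,P_y)=(0,c,\bar x)$ wherever $t+\beta\ge L$. We extend the three objects by these values to $\Sigma\times[0,\infty)$.

For each vertex $v$, fix $z_v\in\Sigma\cap H$ with $\rho(z_v)=v$. Each edge $vv'$ lifts to a path from $z_v$ to $z_{v'}$ in $\Sigma\cap H$ that crosses the handle monotonically and otherwise stays in the fibres of the two vertices. For $\lambda\le0$ these fibres are spheres with holes, so they are connected. At constant $t$, the $q$-length of the lift is at most
$$\operatorname{Lip}(\gamma)\max_{|y|\le\sigma}\mathrm e^{-\lambda(t+\delta+y_2)}.\tag{3.3}$$

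**Step 3: a complete background pair.** Let $k$ be any Riemannian metric on $\Sigma$. We define $M$, $V$ and $(g_0,f_0)$ as follows.

| | $M$ | $V$ | $g_0$ | $f_0$ |
|---|---|---|---|---|
| $\lambda<0$ | $\Sigma\times(0,\infty)$ | $\partial_t$ | $k+\dfrac{\mathrm dt^2}{t^2}$ | $\dfrac1t$ |
| $\lambda=0$ | $\Sigma\times(-1,1)$, with $r=\mathrm e^{-t}$ | $-r\partial_r$ | $k+\dfrac{\mathrm dr^2}{(1-r^2)^2}$ | $\dfrac1{2(1-r^2)}$ |
| $\lambda>0$ | open unit ball of $\mathbb R^4$, with $r=\mathrm e^{-\lambda t}z$ | $-\lambda\,r\cdot\partial_r$ | $\dfrac{\lvert\mathrm dr\rvert^2}{(1-\lvert r\rvert^2)^2}$ | $\dfrac\lambda{2(1-\lvert r\rvert^2)}$ |

In each case $\dim M=n_\lambda$, the manifold $M$ contains $\Sigma\times(0,\infty)$, and $V=\partial_t$ on that subset. Direct differentiation shows that $(g_0,f_0)$ is a $\lambda$-pair. Also, $g_0$ is complete and $f_0>0$.

The objects $q,\psi,P_y$ extend to all of $M$. For $\lambda>0$ they equal $(0,c,\bar x)$ near the origin. For $\lambda=0$, on $0<r<\mathrm e^{-L}$ they are pulled back from $\Sigma$ and $\psi=c$, and we extend them independently of $r$. In both cases $(q,\psi)$ remains a $\lambda$-pair.

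**Proposition 3.3.** *Let $\mathbb X$ be an $\mathrm{EVI}_\lambda$-system, satisfying (E) if $\lambda\ge0$. For every $\kappa>0$, the manifold $M$ with*
$$g=q+\kappa g_0,\qquad f=\psi+\kappa f_0$$
*is a smooth $\lambda$-system. Let $\pi=P_0$. For each $T<\infty$ there is $\omega(\sigma)$, tending to $0$ as $\sigma\downarrow0$, such that*
$$\mathsf d(\pi w,\pi w')\le\mathsf d_q(w,w')+\omega(\sigma),\qquad\phi(\pi w)\le\psi(w)+\omega(\sigma)\tag{3.4}$$
*for all $w,w'\in\{t\le T\}$. If $\lambda\ge0$, (3.4) holds on all of $M$, and $f$ has compact sublevels.*

*Proof.* The pair $(g,f)$ is a $\lambda$-pair, and $g\ge\kappa g_0$ is complete. This proves the first claim.

Locally on $M$, the data are pulled back from a strip by a smooth map. Let $\zeta$ be a piecewise smooth curve from $w$ to $w'$. For a.e. $s$ and a.e. $y$, the metric speed of $P_y\circ\zeta$ at $s$ is given by the metric differential of the translated strip. The $\nu_\sigma$-average of its square is therefore $q(\dot\zeta(s))$. Fubini's theorem and the Cauchy–Schwarz inequality give
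$$\int\mathsf d(P_yw,P_yw')\,\mathrm d\nu_\sigma(y)\le\int\sqrt{q(\dot\zeta)}\,\mathrm ds.$$
We also have $\psi=\int\phi\circ P_y\,\mathrm d\nu_\sigma$.

As $y\to0$, the maps $P_y$ and $\phi\circ P_y$ converge to $P_0$ and $\phi\circ P_0$ uniformly on $G\times[0,T]$. Under (E), the convergence is uniform on $G\times[0,\infty)$. This yields (3.4). Finally, for $\lambda\ge0$ we have $\psi\ge c$, and $f_0$ has compact sublevels. ∎

## 4 Proof of the main theorems

### 4.1 Existence of models: (1)$\Rightarrow$(3)

Let $G$ be the complete graph on $F$, with a constant edge added if $F$ is a singleton. Since $X$ is a length space, we can realize the edge $xx'$ with $\operatorname{Lip}(\gamma)\le\mathsf d(x,x')+\varepsilon/4$. Choose $\delta$ so small that, for all $x,x'\in F$,
$$\mathsf d(\mathsf S_{2\delta}x,x)\le\varepsilon,\qquad\mathrm e^{3|\lambda|\delta}\big(\mathsf d(x,x')+\varepsilon/4\big)\le\mathsf d(x,x')+\varepsilon/2.$$

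Let $\iota x$ be the point $(z_x,t=\delta)$. Then $\pi\iota x=\mathsf S_{2\delta}x$ and $\psi(\iota x)\le\phi(x)$. By (3.3), the lifted edge from $\iota x$ to $\iota x'$ has $q$-length at most $\mathsf d(x,x')+\varepsilon/2$.

Neither the $g_0$-lengths of these paths nor the values $f_0(\iota x)$ depend on $\sigma$. We can therefore fix $\kappa$ so small that (M1) holds for all admissible $\sigma$.

If $\lambda<0$, the bound $g\ge\kappa\,\mathrm dt^2/t^2$ shows that the $1/\varepsilon$-neighbourhood of $\iota F$ lies in $\{t\le T\}$, where $T=\delta\exp(1/(\varepsilon\sqrt\kappa))$. For any $\lambda$, we now choose $\sigma$ with $\omega(\sigma)\le\varepsilon$. Since $\mathsf d_q\le\mathsf d_g$ and $\psi\le f$, (3.4) gives (M2). ∎

The implication (3)$\Rightarrow$(2) is trivial.

### 4.2 Existence of the limit flow: (2)$\Rightarrow$(1) and (1.2)

Choose increasing finite sets $F_h\subset\mathrm{Dom}(\phi)$ such that the points $(x,\phi(x))$, $x\in\bigcup_hF_h$, are dense in the graph of $\phi$. Choose $\varepsilon_h\downarrow0$ with $\max_{F_h}\phi+\varepsilon_h\le1/\varepsilon_h$, and take any $(F_h,\varepsilon_h)$-models. Then $\iota_hF_h\subset W_h$, so (M1) and (M2) show that $\iota_h$ has distortion at most $3\varepsilon_h$.

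On $Z=X\sqcup\bigsqcup_hM_h$, extend the given distances by
$$\mathsf d_Z(w,x)=\min_{x'\in F_h}\big\{\mathsf d_{g_h}(w,\iota_hx')+3\varepsilon_h+\mathsf d(x',x)\big\},\qquad w\in M_h,\ x\in X.$$
Distances between different manifolds are measured through $X$. This defines a metric. It is complete, because a Cauchy sequence either has a subsequence in one piece or approaches $X$.

By (M1) and (M2),
$$\mathsf d(\pi_hw,x)\le\mathsf d_Z(w,x),\qquad\phi(\pi_hw)\le f_h(w)+\varepsilon_h\qquad\forall w\in W_h,\ x\in X.\tag{4.1}$$
Points $w_h\in M_h$ that are bounded in $Z$, with $f_h(w_h)$ bounded above, eventually belong to $W_h$. Hence (4.1) gives (2.3) and the $\Gamma$-$\liminf$ inequality on $X$.

For $x\in\mathrm{Dom}(\phi)$, take $x_h\in F_h$ with $x_h\to x$ and $\phi(x_h)\to\phi(x)$. Then $\iota_hx_h$ is a recovery sequence. At a point of $M_j$ the $\Gamma$-limit is $+\infty$, since that point has positive distance from the union of the other pieces. Thus $f_h$ $\Gamma$-converges to $\phi$ in $Z$.

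Given $x_0,x_1\in\mathrm{Dom}(\phi)$, join their recovery sequences by minimizing geodesics in $M_h$. Apply $\pi_h$ to the points of parameter $\vartheta$. The $\lambda$-convexity of $f_h$ and (4.1) show that $\phi$ is approximately $\lambda$-convex. In particular the complete space $X$ has approximate midpoints, so it is a length space.

Theorem 2.1 now gives the flow and (1.2). This proves Theorem 1.2. ∎

### 4.3 The coercive case

Suppose that maps $\pi_h$ as in Theorem 1.3 exist. For given $F$ and $\varepsilon$, they make $M_h$ an $(F,\varepsilon)$-model for large $h$. Hence (1) holds.

Conversely, assume (1). We construct models for which, in addition,
$$\mathsf d_g(w,w')\le\mathsf d(\pi w,\pi w')+\varepsilon\qquad\text{whenever }f(w),f(w')\le1/\varepsilon.\tag{4.2}$$
This property is preserved by the reduction of Section 3.2, so we assume (E). Replacing each $x\in F$ by $\mathsf S_sx$ with $s$ small, we may also assume that the points of $F$ have finite slope.

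Choose $\ell$ with $F\subset K:=\{\phi\le\ell\}$. The set $K$ is compact, geodesic and invariant under the flow, and points of finite slope are dense in it. Take $L$ from (E) for $K$.

**Step 1: the network.** Fix $\eta\in(0,1)$, a positive integer $m\ge\operatorname{diam}(K)/\eta$, and $\delta>0$ with $2\delta(\ell-c)\le\eta^2$. The energy identity gives $\mathsf d(\mathsf S_{2\delta}x,x)\le\eta$ on $K$. Let $A\supset F$ be a finite $\eta/m$-net of $K$ consisting of points of finite slope.

For each $x\in A$, subdivide the Lipschitz trajectory $[0,L]\ni s\mapsto\mathsf S_sx$ into *flow edges*
$$\gamma(\theta)=\mathsf S_{s(\theta)}x,\qquad\operatorname{Lip}(\gamma)\le\eta,$$
where $s(\cdot)$ is smooth, nondecreasing and constant near the endpoints. Then join any two vertices $v,v'$ with $\mathsf d(pv,pv')\le3\eta$ by an edge in $K$ with Lipschitz constant at most $(1+\eta)\mathsf d(pv,pv')$.

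For arbitrary vertices $v,v'$, divide a geodesic of $K$ from $pv$ to $pv'$ into $m$ equal parts, and replace the interior division points by nearest points of $A$. This produces a chain of edges, so $G$ is connected. Write $\iota v=(z_v,t=\delta)$. By (3.3),
$$\mathsf d_q(\iota v,\iota v')\le(1+\eta)\big(\mathsf d(pv,pv')+2\eta\big).\tag{4.3}$$

**Step 2: for small $\sigma$, every $w\in M$ is within $\mathsf d_q$-distance $8\eta$ of some $\iota v$.**

First we move, along a path of zero $q$-length, to a point $(z,t)$ with $z\in\Sigma\cap H$. For $\lambda=0$, use the $r$-lines in $\{r<\mathrm e^{-L}\}$. For $\lambda>0$, either move inside the region where $q=0$, or follow a collar line inwards while keeping $t+\beta$ constant.

Next we move at constant $t$ to some $(z_v,t)$. By (3.3), this costs at most $6\eta$.

If $t\le\delta$, the vertical path to $\iota v$ has length
$$\int_t^\delta\sqrt{-\psi_v'}\le\sqrt{\delta(\ell-c)}\le\eta.$$

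If $t>\delta$, we follow the flow edges forward from $v$, keeping $s(\theta)+t$ constant. On a flow edge the unsmoothed tensor is at most $\Lambda^2(s'(\theta)\mathrm d\theta+\mathrm dt)^2$, where $\Lambda$ bounds the speeds of the finitely many trajectories. Consequently
$$q^\sigma\big(\partial_\theta-s'(\theta)\partial_t\big)\le\Lambda^2\sup_{|y_1|\le\sigma}|s'(\theta+y_1)-s'(\theta)|^2=O(\sigma^2).$$
So this motion costs $O(\sigma)$, uniformly in $w$. We stop when $t=\delta$ or $s=L$. In the first case, a further length $\eta$ takes us to some $\iota v'$. In the second case the vertex is stationary, and the vertical path to $t=\delta$ has zero length. This proves the claim.

**Step 3: the distortion.** Fix $\sigma$ as in Step 2, with $\omega(\sigma)\le\eta$. If $\mathsf d_q(w,\iota v)\le8\eta$, then (3.4) gives $\mathsf d(\pi w,pv)\le10\eta$. Together with (4.3), this yields
$$\mathsf d_q(w,w')\le16\eta+(1+\eta)\big(\mathsf d(\pi w,\pi w')+22\eta\big)\qquad\forall w,w'\in M.\tag{4.4}$$
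Note that $\mathsf d(\pi w,\pi w')\le\operatorname{diam}K$.

It remains to replace $\mathsf d_q$ by $\mathsf d_g$. The tensor $q$ is smooth up to $|r|=1$. On $\{f\le1/\varepsilon\}$ we have $1-|r|^2\ge\kappa/C$, with $C$ independent of $\kappa$. For $a<1$ and $\kappa$ small, each point of this sublevel is thus joined radially to $\{|r|\le a\}$ by a path of $g$-length at most
$$C(1-a)+C\sqrt\kappa\,|\log\kappa|.$$
On the compact set $\{|r|\le a\}$, the distances $\mathsf d_g$ decrease to the continuous function $\mathsf d_q$ as $\kappa\downarrow0$. By Dini's theorem the convergence is uniform. Choosing first $a$ and then $\kappa$, we obtain $\mathsf d_g\le\mathsf d_q+\eta$ on $\{f\le1/\varepsilon\}$.

For small $\eta$, (4.4) now gives (4.2). For small $\kappa$, (4.3) gives (M1). By Proposition 3.3, (M2) holds on all of $M$.

**Step 4: conclusion.** Taking $F_h$ and $\varepsilon_h$ as in Section 4.2, we get the two properties in Theorem 1.3.

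Let $\ell>\min\phi$. By compactness of the sublevels, $\pi_h\{f_h\le\ell\}$ eventually lies in any given neighbourhood of $\{\phi\le\ell\}$. Each point of $\{\phi<\ell\}$ is a limit of points of these images. By geodesic convexity, $\{\phi<\ell\}$ is dense in $\{\phi\le\ell\}$. The images therefore converge to $\{\phi\le\ell\}$ in the Hausdorff distance. Since the distortion tends to zero, the sublevels converge in the Gromov–Hausdorff sense. ∎

## 5 Applications and extensions

### 5.1 A transfer principle

Fix times $t_1,\dots,t_m\ge0$. The *array* of points $x_1,\dots,x_k$ of finite slope is the finite list of numbers
$$\mathsf d(\mathsf S_{t_a}x_i,\mathsf S_{t_b}x_j),\qquad\phi(\mathsf S_{t_a}x_i),\qquad|\partial\phi|(\mathsf S_{t_a}x_i).$$

**Corollary 5.1.** *Every array of an $\mathrm{EVI}_\lambda$-system on a length space is a limit of arrays of smooth $\lambda$-systems of dimension $n_\lambda$. Hence any closed condition on arrays that holds for all these smooth systems holds for every $\mathrm{EVI}_\lambda$-system on a length space.*

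*Proof.* Use (1.2), with $w_h\to x\in X$ and $t>0$. The $\Gamma$-$\liminf$ inequality bounds $f_h(\mathsf S^h_tw_h)$ from below. Then (2.2), tested on a recovery sequence, bounds the slopes at $\mathsf S^h_tw_h$. Testing (2.1) on a recovery sequence for $\mathsf S_tx$, we find
$$f_h(\mathsf S^h_tw_h)\to\phi(\mathsf S_tx).\tag{5.1}$$
By the energy identity, the time integrals of the squared slopes converge on compact subintervals of $(0,\infty)$. The functions $\mathrm e^{\lambda t}|\nabla f_h|(\mathsf S^h_tw_h)$ are monotone, so the slopes converge for all $t$ outside a countable set.

The array of $\mathsf S_sx_1,\dots,\mathsf S_sx_k$ is therefore approximable for all but countably many $s>0$. Let $s\downarrow0$ and use right continuity. ∎

For inequalities of this form, a computation on finite-dimensional manifolds is thus a proof in the metric setting, provided that it uses no assumption beyond the Hessian bound.

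### 5.2 The dimensional inequality

Let $N\in(0,\infty)$. Erbar, Kuwada and Sturm [6] introduced the condition $\mathrm{EVI}_{\lambda,N}$:
$$\frac{\mathrm d}{\mathrm dt}\,\mathfrak s^2\big(\tfrac12\mathsf d(u_t,v)\big)+\lambda\,\mathfrak s^2\big(\tfrac12\mathsf d(u_t,v)\big)\le\frac N2\Big(1-\mathrm e^{(\phi(u_t)-\phi(v))/N}\Big)\quad\text{for a.e. }t>0,$$
for every $v\in\mathrm{Dom}(\phi)$. Here $\mathfrak s''+\frac\lambda N\mathfrak s=0$, $\mathfrak s(0)=0$ and $\mathfrak s'(0)=1$. This condition implies (1.1) [6, Lemma 2.15].

**Theorem 5.2.** *A system on a length space has an $\mathrm{EVI}_{\lambda,N}$-flow if and only if, for all $F$ and $\varepsilon$, it has an $(F,\varepsilon)$-model of dimension $n_\lambda$ with*
$$\operatorname{Hess}f\ge\lambda g+\frac{\mathrm df\otimes\mathrm df}{N+\varepsilon}\qquad\text{on }W.\tag{5.2}$$

*Proof.* Suppose that such models exist, and use the notation of Section 4.2. Fix $0<s<t$ and a recovery sequence $v_h\to v$. For large $h$, the minimizing geodesics from $\mathsf S^h_\tau w_h$ to $v_h$, $\tau\in[s,t]$, all lie in $W_h$. The proof of [6, Lemma 2.4] uses the Hessian bound only along these geodesics, so it gives $\mathrm{EVI}_{\lambda,N+\varepsilon_h}$ on $[s,t]$ with test point $v_h$. The integrated inequality passes to the limit by (1.2) and (5.1).

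Conversely, assume $\mathrm{EVI}_{\lambda,N}$. Add the inequalities for two trajectories, each tested on the other. If $\Delta$ is the difference of their energies, we get
$$\frac{\mathrm d}{\mathrm dt}\mathfrak s^2+2\lambda\mathfrak s^2\le N\Big(1-\cosh\frac\Delta N\Big)\le-\frac{\Delta^2}{2N}.$$
Integrate this for the trajectories from $P(w)$ and $P(w+h\xi)$, divide by $h^2/4$, and apply Fatou's lemma. On a strip we obtain, in the sense of distributions,
$$\partial_tq(\xi)+2\lambda q(\xi)\le-\tfrac2N\,\mathrm d\psi(\xi)^2.\tag{5.3}$$
The same holds for the stopped system of Section 3.2. Indeed, it holds on the open set $\{\psi>c\}$, the left-hand side is a nonpositive measure everywhere, and $\mathrm d\psi=0$ a.e. on $\{\psi=c\}$.

By Jensen's inequality, (5.3) survives convolution. Put $\mathcal D(q)=-\frac12\mathcal L_Vq-\lambda q$. Then $\mathcal D(q)\ge\mathrm d\psi^2/N$ on $M$.

We use one more $\lambda$-pair:
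$$(g_1,f_1)=\Big(\frac{\mathrm dt^2}{t(t+1)},\ \log\big(1+\tfrac1t\big)\Big)\quad\text{if }\lambda<0,$$
$$(g_1,f_1)=\Big(\frac{2|\mathrm dr|^2}{\mu(1-|r|^2)},\ -\log(1-|r|^2)\Big)\quad\text{if }\lambda\ge0,$$
where $\mu=\lambda$ for $\lambda>0$ and $\mu=1$ for $\lambda=0$. Differentiation gives $\mathcal D(g_1)\ge\mathrm df_1^2/2$ and $\mathcal D(g_0)\ge\mathrm df_0^2/f_0$. Set
$$(g,f)=(q,\psi)+\kappa_1(g_1,f_1)+\kappa(g_0,f_0).$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Hess}f-\lambda g=\mathcal D(g)\ge\frac{\mathrm df^2}{N+2\kappa_1+\kappa f_0}.$$

The argument of Section 4.1 still gives a model if we choose $\kappa_1$, then $\kappa$, then $\sigma$ small. Take $\kappa_1\le\varepsilon/4$. On $W$ we have $\psi\ge\phi\circ\pi-\varepsilon$, and $\pi(W)$ lies in the $(1/\varepsilon+2\varepsilon)$-neighbourhood of $F$. So $\psi$ is bounded below on $W$, independently of $\kappa$ and $\sigma$. The condition $f\le1/\varepsilon$ then bounds $f_1$ on $W$, and hence $f_0$, independently of $\kappa$ and $\sigma$. We can therefore also require $\kappa f_0\le\varepsilon/2$ on $W$, which gives (5.2). ∎

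### 5.3 An application to RCD spaces

Let $(Y,\mathsf d_Y)$ be a complete separable length space. Let $\mathfrak m$ be a Borel measure with full support such that $\int\mathrm e^{-C\mathsf d_Y^2(\cdot,o)}\mathrm d\mathfrak m<\infty$ for some $C>0$ and $o\in Y$. Then $(\mathscr P_2(Y),W_2,\mathrm{Ent}_{\mathfrak m})$ is a system on a length space.

The $\mathrm{RCD}(K,\infty)$ condition is equivalent to the existence of an $\mathrm{EVI}_K$-flow for this system [2, 3]. Likewise, $\mathrm{RCD}^*(K,N)$ is equivalent to the existence of an $\mathrm{EVI}_{K,N}$-flow [6, Theorem 3.17]. Our theorems give the following.

**Corollary 5.3.** *Under these assumptions, $Y$ is $\mathrm{RCD}(K,\infty)$ if and only if its entropy has smooth $K$-convex $(F,\varepsilon)$-models of dimension $n_K$ for all $F$ and $\varepsilon$. For $1\le N<\infty$, it is $\mathrm{RCD}^*(K,N)$ if and only if the models can be chosen to satisfy (5.2) with $\lambda=K$.*

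*If $Y$ is a compact $\mathrm{RCD}(K,\infty)$ space with $K\ge0$, the entropy sublevels above the minimum are Gromov–Hausdorff limits of sublevels of smooth $K$-convex functions on manifolds of dimension $n_K$.*

The approximation takes place at the level of $\mathscr P_2(Y)$. It does not assert that $Y$ is a Ricci limit space.

## 6 Sharpness

**Proposition 6.1 (The dimension).** *For $\lambda>0$, let $X=\mathbb R^4$ and $\phi=\frac\lambda2|x|^2$. For $\lambda\le0$, let $X=\mathbb R^3$ and let $\phi$ be linear and nonconstant. Then for some $F$ and $\varepsilon$ there is no model of dimension less than $n_\lambda$.*

*Proof.* Otherwise Section 4.2 gives (1.2) with $\dim M_h<n_\lambda$. In the level set $\{\phi=1\}$ embed a graph $G$: the complete graph $K_5$ if $\lambda>0$, and a tripod if $\lambda\le0$.

Subdivide $G$ finely, take recovery sequences for the division points, and join them by geodesics. A diagonal argument gives continuous maps $j_h:G\to M_h$ converging uniformly to the inclusion. By $\lambda$-convexity and the $\Gamma$-$\liminf$ inequality, $f_h\circ j_h\to1$ uniformly.

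The $\Gamma$-$\liminf$ inequality for the slopes bounds $|\nabla f_h|$ away from zero on a fixed neighbourhood of $G$, for large $h$. Choose levels $\ell_h\to1$ with $\ell_h<\min f_h\circ j_h$, and flow $j_h$ down to the level $\ell_h$. We obtain continuous maps from $G$ into the regular part of $\{f_h=\ell_h\}$, still converging uniformly to the inclusion. Two given disjoint compact subsets of $G$ thus have disjoint images for large $h$.

If $\lambda>0$, the level set is a sphere of dimension at most 2. By the van Kampen–Flores theorem [10], two disjoint edges of $K_5$ have intersecting images. This is a contradiction.

If $\lambda\le0$, the target is a manifold of dimension at most 1, so the map lifts to $\mathbb R$ or is constant. The image of one endpoint of the tripod then lies in the image of the arc joining the other two. This is again a contradiction. ∎

In Hilbert spaces, Kōmura's theorem [9] extends contraction semigroups from a subset to a convex set. Our last example shows that an EVI flow need not extend to a length space.

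**Proposition 6.2 (The length assumption).** *There is a compact $\mathrm{EVI}_0$-system with an array that is not a limit of arrays of smooth $0$-systems, of any dimensions. Consequently it has no embedding into an $\mathrm{EVI}_0$-system on a length space that preserves distance, energy and flow.*

*Proof.* Let $X=[0,3]\sqcup\{b\}$, with the usual distance on the interval. Set $\phi(b)=0$, $\phi(x)=\max\{x,2x-1\}$, and
$$\mathsf d^2(x,b)=\begin{cases}x^2+3&\text{if }0\le x\le1,\\ x^2-x+4&\text{if }1\le x\le3.\end{cases}$$
The function $\mathsf d(\cdot,b)$ is 1-Lipschitz and at least $\sqrt3$ on the interval, so $\mathsf d$ is a distance.

Keep $b$ fixed, and use the usual gradient flow on the interval. The trajectory $u$ starting at $3$ has $u_1=1$ and $u_2=0$. With $U(t)=\int_0^t\phi(u_s)\,\mathrm ds$, we have
$$D_t^2:=\mathsf d^2(u_t,b)=10-2U(t),\qquad U(1)=3,\qquad U(2)=\tfrac72.$$
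Hence (1.1) holds with equality for the test point $b$. The other cases of (1.1) are immediate.

Suppose that all arrays are approximable. A diagonal argument gives smooth $0$-systems with trajectories $u^h$ and points $b_h$ whose distances and energies converge to those above, at all rational times. By monotonicity, the time integrals of $f_h(u^h)$ converge too.

Put $\vartheta=9/10$. Let $m_0^h$ be the point of parameter $\vartheta$ on a minimizing geodesic from $b_h$ to $u^h_0$, and set
$$m^h_t=\mathsf S^h_{\vartheta t}m^h_0,\qquad a_h(t)=\int_0^tf_h(m^h_s)\,\mathrm ds-\vartheta U(t).$$
Apply (1.1) to $m^h$ with test point $b_h$, and then to $m^h$ and $u^h$ tested on each other. For rational $t$ this gives
$$\mathsf d^2(b_h,m^h_t)\le\vartheta^2D_t^2-2\vartheta\,a_h(t)+o(1),$$
$$\mathsf d^2(u^h_t,m^h_t)\le(1-\vartheta)^2D_t^2+2(1-\vartheta)\,a_h(t)+o(1).$$
So $a_h(t)$ is bounded. By the triangle inequality, each of its limit points $a$ satisfies
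$$D_t\le\vartheta\sqrt{D_t^2-2a/\vartheta}+(1-\vartheta)\sqrt{D_t^2+2a/(1-\vartheta)}.$$
Strict concavity of the square root forces $a=0$. Since $f_h(m^h_s)$ is monotone in $s$ and $\phi(u_s)$ is continuous, it follows that $f_h(m_1^h)\to\vartheta\phi(u_1)=\vartheta$.

Now apply (1.1) to $m^h$ on $[0,1]$ with test point $u^h_0$, and to $u^h$ on $[1,2]$ with test point $m^h_1$. We obtain
$$\limsup_h\mathsf d^2(u^h_0,m^h_1)\le10(1-\vartheta)^2+2\vartheta(5-3\vartheta)=4.24,$$
$$\limsup_h\mathsf d^2(u^h_2,m^h_1)\le4(1-\vartheta)^2+2\big(\vartheta-\tfrac12\big)=0.84.$$
Therefore
$$3=\mathsf d(u_0,u_2)\le\sqrt{4.24}+\sqrt{0.84}<2.98,$$
a contradiction.

An embedding preserving distance and flow also preserves slopes, since these are the speeds of the trajectories. The last assertion thus follows from Corollary 5.1. ∎
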